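# Scalar LQ Conditional McKean–Vlasov Control with Unobserved Common Noise: An Exact Solution and Its Sharp Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar linear-quadratic (LQ) conditional McKean–Vlasov control when the representative agent observes only its own state. The coefficients are constant, the noise is additive, the cost is a long-run average, and a standard positivity and detectability condition holds. The conditional mean and the fluctuation still define two classical problems, but one controller must serve both. We show that every strategy, linear or not, satisfies a bilinear identity linking them. Let $-\kappa_0$ and $-\kappa$ be their optimal closed-loop poles, and let $F$ be the mean-field coefficient in the drift. If $-\kappa_0\le F\le\kappa$, or if the two noise amplitudes are within a factor of two, a linear time-invariant strategy is optimal among all strategies. We give this strategy and its cost explicitly. It is infinite-dimensional unless $F\in\{0,\kappa-\kappa_0\}$. For $\kappa_0>0$ the interval is sharp. Above it, as the common noise vanishes, time-invariant linear strategies are suboptimal and periodic linear ones attain the optimal order of excess cost. Below it, as the idiosyncratic noise vanishes, nonlinear strategies improve on the excess cost of all linear ones by an unbounded factor.

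**Keywords:** McKean–Vlasov control, Decomposition method, Common noise, Nonclassical information.

## 1. Introduction

Conditional McKean–Vlasov control describes the cooperative regulation of a large population exposed to a common noise. The LQ theory without common noise [2] has been extended to controls that may depend on the common noise [3, 1]. In particular, Hounkpe, Firoozi and Gao [1] split the problem into two independent classical problems, one for the conditional mean and one for the fluctuation around it. The optimal control applies a separate gain to each part.

Implementing that control requires knowledge of the conditional mean. Without common noise the mean is deterministic, so an agent's own state suffices [4]. With common noise it does not. If the mean also enters the drift, the controls of the population change what each agent observes. The information structure is then nonclassical, and linear strategies need not be optimal [5].

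Linear optimality is known for static and partially nested LQ Gaussian teams [6, 7], and has been studied for two-stage nonclassical problems [8, 9]. The mean-field theory of Sanjari and Yüksel [10] rests on convexity and excludes mean-field coupling in the dynamics. Bayraktar and Kara [11] treat agents who observe a common hidden state through private channels. They obtain a dynamic program over policies, which is not directly tractable. We know of no published solution of the own-state problem with common noise and mean-field drift.

We consider this problem in the scalar, constant-coefficient, average-cost case, under Assumption 1 below. Let $a$ and $b=1-a$ be the shares of common and idiosyncratic noise variance, and let $F,\kappa_0,\kappa$ be as in the abstract. The table gives the least excess over the full-information cost in three classes of strategies. LTI means linear time-invariant, $\mathcal E_*$ is an explicit number, and the last two rows assume $\kappa_0>0$.

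| Regime | LTI | Linear | All strategies |
|---|---|---|---|
| $-\kappa_0\le F\le\kappa$, any $a$ | $\mathcal E_*$ | $\mathcal E_*$ | $\mathcal E_*$ |
| $1/5\le a\le4/5$, any $F$ | $\mathcal E_*$ | $\mathcal E_*$ | $\mathcal E_*$ |
| $F>\kappa$, $a\to0$ | bounded away from $0$ | $\asymp1/\log(1/a)$ | $\asymp1/\log(1/a)$ |
| $F<-\kappa_0$, $b\to0$ | bounded away from $0$ | $\asymp1/\log(1/b)$ | $O(b^{1/6})$ |

The first row contains the cooperative average-cost version of the interbank model [12], of the type that motivates [1].

The main step is a bilinear identity between the martingale representation kernel of the mean and the first Wiener chaos of the fluctuation. It bounds the nonlinear problem below by a quadratic program with quadratic constraints. We construct a multiplier for this program and prove that its Lagrangian is convex.

Several tools come from earlier work. Logarithmic parametrization, which leads to irrational controllers, was used in $H^2$ optimization by Ganesh and Pearson [13]. Periodic compensation and shaped sampled-data holds are taken from [14, 15]. Quantization as a source of unbounded gains over linear laws goes back to [5, 16]. Infinite-dimensional dynamics caused by endogenous signals also occur in economics [17].

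Section 2 formulates the problem. Section 3 contains the coupling identity (Proposition 1), the main result (Theorem 1), the feedback law and its cost (Theorem 2), and the sharpness result (Theorem 3). Section 4 concludes. Longer proofs are in Appendices A–C.

## 2. Problem Formulation

Let $W$ and $W^0$ be independent one-dimensional Wiener processes on $[0,\infty)$. Let $\mathcal F$ be the augmented filtration of both, and $\mathcal F^0$ that of $W^0$. For an adapted process $\xi$, write $\bar\xi_t=\mathbb E[\xi_t|\mathcal F^0_t]$ and $\breve\xi_t=\xi_t-\bar\xi_t$.

Put $\Delta_T=\{(t,r):0<r<t<T\}$. The inner product and norm of $L^2(\Delta_T)$ carry the subscript $T$, and those of $L^2(0,\infty)$ carry none. Kernels are composed by
$$(f\circ g)(t,r)=\int_r^t f(t,r')g(r',r)\,dr'.$$
A function on $(0,\infty)$ is identified with the kernel $f(t-r)$, so that $\circ$ becomes the convolution $*$. Its Laplace transform is $\hat f(s)$. On the imaginary axis we write $s=i\omega$ and $z=\omega^2$.

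We use three standard facts about the Hardy space $\mathcal H^2$ of the right half-plane [18].

- $|\hat f(s)|^2\le\|f\|^2/(2\operatorname{Re}s)$.
- A product of two $\mathcal H^2$ functions has integral zero over the imaginary axis.
- The Smirnov class is an algebra containing $\mathcal H^2$, the polynomials, and the outer functions with their reciprocals. Any member with square-integrable boundary values lies in $\mathcal H^2$ (Smirnov's theorem).

**Problem MFT-L (Local Information).** Let $A,F,H,Q,S\in\mathbb R$ and $a,b>0$ with $a+b=1$. Minimize
$$J(u)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big[Q(x_t-H\bar x_t)^2+2S(x_t-H\bar x_t)u_t+u_t^2\big]dt \tag{1}$$
over admissible controls $u$, where
$$dx_t=(Ax_t+F\bar x_t+u_t)\,dt+\sqrt b\,dW_t+\sqrt a\,dW^0_t,\qquad x_0=0. \tag{2}$$

A nonzero control coefficient, a positive control weight and arbitrary nonzero noise amplitudes reduce to this form by scaling.

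**Definition 1 (Admissible Control).** An $\mathcal F$-progressive process $u$ with $\mathbb E\int_0^Tu_t^2dt<\infty$ for all $T$ is *admissible* if $u_t=\phi_t(Y)$ a.e. for a nonanticipative Borel functional $\phi$, where
$$Y_t=x_t-\int_0^t(Ax_r+u_r)\,dr=M_t+\sqrt b\,W_t,\qquad M_t=F\int_0^t\bar x_r\,dr+\sqrt a\,W^0_t .$$

Given the agent's past controls, the past of $Y$ and the past of $x$ determine each other. Definition 1 therefore describes an agent who observes its own state and has perfect recall. It covers every feedback on the past of $x$ for which the individual state equation can be solved as a nonanticipative functional of its input $Y$.

**Definition 2 (Linear Controls).** A control is *linear* if $u_t=\int_0^tk(t,r)\,dY_r$ for a deterministic $k$ that lies in $L^2(\Delta_T)$ for all $T$. It is *LTI* if $k$ depends only on $t-r$.

**Assumption 1.** $Q>S^2$, and either $H\ne1$ or $A+F\le0$.

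Assumption 1 is in force throughout.

## 3. Decomposition Approach

Put $\bar Q=(1-H)^2Q$ and $\bar S=(1-H)S$. By [1, Proposition 1 and Lemma 1], the pairs $(\bar x,\bar u)$ and $(\breve x,\breve u)$ obey the dynamics below, and the expected running cost in (1) is the sum of their expected running costs.

**Problem 1.** $d\bar x=[(A+F)\bar x+\bar u]dt+\sqrt a\,dW^0$, with running cost $\bar Q\bar x^2+2\bar S\bar x\bar u+\bar u^2$.

**Problem 2.** $d\breve x=[A\breve x+\breve u]dt+\sqrt b\,dW$, with running cost $Q\breve x^2+2S\breve x\breve u+\breve u^2$.

Their closed-loop rates, algebraic Riccati solutions and optimal gains are
$$\begin{aligned}\kappa_0&=\sqrt{(A+F-\bar S)^2+\bar Q-\bar S^2},& L&=\kappa_0+A+F-\bar S,&\bar K&=-\kappa_0-A-F,\\ \kappa&=\sqrt{(A-S)^2+Q-S^2},&\Pi&=\kappa+A-S,&\breve K&=-\kappa-A.\end{aligned}$$
Here $\kappa>0$ and $\kappa_0,L,\Pi\ge0$. Set $\delta=\bar K-\breve K=\kappa-\kappa_0-F$. With the deviations $\bar e=\bar u-\bar K\bar x$ and $\breve e=\breve u-\breve K\breve x$,
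$$d\bar x=(-\kappa_0\bar x+\bar e)\,dt+\sqrt a\,dW^0,\qquad d\breve x=(-\kappa\breve x+\breve e)\,dt+\sqrt b\,dW. \tag{3}$$
The full-information optimal cost is $aL+b\Pi$. Define the *excess cost* and the deviation energy by
$$\mathcal E(u)=J(u)-aL-b\Pi,\qquad I_T=\mathbb E\int_0^T(\bar e_t^2+\breve e_t^2)\,dt .$$

**Lemma 1 (Cost Decomposition).** $\liminf_{T}I_T/T\le\mathcal E(u)\le\limsup_TI_T/T$.

*Proof.* By Itô's formula, the expected cost on $[0,T]$ equals
$$T(aL+b\Pi)+I_T-\mathbb E[L\bar x_T^2+\Pi\breve x_T^2].$$
This gives the upper bound. For the lower bound, assume $J(u)<\infty$. The running cost of Problem 2 is positive definite. That of Problem 1 is positive definite if $H\ne1$; if $H=1$, it is nonnegative and $L=0$. Hence the last term has bounded time averages, and so it is bounded along some sequence $T_n\to\infty$. ∎

We will assume one of two conditions.

**(H1)** $-\kappa_0\le F\le\kappa$.

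**(H2)** $1/5\le a\le4/5$.

**Remark 1.** The gain $\bar K$ applied to Problem 2 gives the pole $-\kappa_0-F$. The gain $\breve K$ applied to Problem 1 gives the pole $F-\kappa$. Thus (H1) says that neither optimal gain makes the other problem exponentially unstable. It holds if $S=0$, $A\le0$ and $A+F\le0$. It also holds in the interbank model, where $A=-F\le0$, $H=1$ and $S\ge0$, so that $\kappa_0=0$ and $\kappa>F$.

### 3.1. Admissibility

Under full information, $\bar e$ and $\breve e$ can be chosen independently. Local information couples them through two random kernels.

By martingale representation,
$$\bar e_t=\mathbb E\bar e_t+\sqrt a\int_0^tq(t,r)\,dW^0_r .$$
With $W^0$ frozen, write the projection of $\breve e_t$ onto the first Wiener chaos of $W$ as $\sqrt b\int_0^tp(t,r)\,dW_r$. Both $q$ and $p$ are functionals of $W^0$. By (3), the corresponding first-chaos kernel of $\breve x$ is
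$$g=\mathsf e+\mathsf e\circ p,\qquad\mathsf e(t)=e^{-\kappa t}.$$
Itô's isometry and Bessel's inequality give
$$I_T\ge\mathbb E\big[a\|q\|_T^2+b\|p\|_T^2\big]. \tag{4}$$

**Proposition 1 (Coupling Identity).** Every admissible control satisfies
$$\mathbb E\,\mathcal C(q,p)=0\quad\text{a.e.},\qquad\text{where}\quad\mathcal C(q,p):=q-p+\delta g-F\,q\circ g. \tag{5}$$

The proof is in Appendix A. It needs no regularity of the strategy.

For a linear control, $x_t=\int_0^tg(t,r)\,dY_r$, where $\partial_tg=Ag+k$ and $g(r,r)=1$. Then $\bar x$ is the unique solution of a linear Volterra equation, so every $k$ defines an admissible control. The kernels $q$ and $p=k-\breve Kg$ are deterministic, and (4) is an equality. Every deterministic $p$ arises in this way, and the Volterra equation $\mathcal C(q,p)=0$ determines $q$. For an LTI control, $q$ and $p$ are convolution kernels, and Lemma 1 gives
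$$\mathcal E(u)=a\|q\|^2+b\|p\|^2. \tag{6}$$

### 3.2. Solvability

We first construct a candidate control for $F\ne0$. Put $c=a-b$. For $\lambda\in\mathbb R$, define
$$\mathcal D(z)=(cz+\lambda)^2+4ab(z+\kappa_0^2)(z+\kappa^2),$$
$$U=\frac{\sqrt{\mathcal D}+cz+\lambda}{2a},\qquad V=\frac{\sqrt{\mathcal D}-cz-\lambda}{2b},\qquad\Phi=\frac U{z+\kappa_0^2}=\frac{z+\kappa^2}V .$$
The polynomial $\mathcal D$ is monic, $\Phi=1+O(1/z)$, and $\log\Phi\in L^1\cap L^2(d\omega)$. For $z>0$ we have $\partial_\lambda\log\Phi=\mathcal D^{-1/2}>0$, and $\log\Phi\to\pm\infty$ as $\lambda\to\pm\infty$. By monotone convergence, exactly one $\lambda$ satisfies
$$\frac1{2\pi}\int_{\mathbb R}\log\Phi(\omega^2)\,d\omega=F. \tag{7}$$
Fix this $\lambda$. Define the outer functions
$$\Psi(s)=\exp\Big(\frac1{2\pi}\int_{\mathbb R}\frac{\log\Phi(\omega^2)}{s-i\omega}\,d\omega\Big),\qquad\Psi_0=(s+\kappa_0)\Psi,\qquad\Psi_1=\frac{s+\kappa}{\Psi}. \tag{8}$$
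On the axis, $|\Psi|^2=\Phi$, $|\Psi_0|^2=U$ and $|\Psi_1|^2=V$. Since $\log\Phi$ is analytic at infinity, the tails of the contour in (8) can be replaced by a large left semicircle. Hence $\Psi$ is analytic at infinity, and $\Psi=1+F/s+O(s^{-2})$ by (7).

By Smirnov's theorem, there are real functions $q_*,p_*,g_*\in L^2(0,\infty)$ with
$$F\hat q_*=\Psi_0-(s+\kappa_0+F),\qquad F\hat p_*=(s+\kappa-F)-\Psi_1,\qquad F\hat g_*=1-\Psi^{-1}. \tag{9}$$
They satisfy $g_*=\mathsf e+\mathsf e*p_*$. For $q,p\in L^2(0,\infty)$, taking Laplace transforms shows that $\mathcal C(q,p)=0$ is equivalent to
$$(s+\kappa_0+F+F\hat q)(s+\kappa-F-F\hat p)=(s+\kappa_0)(s+\kappa). \tag{10}$$
The pair $(q_*,p_*)$ satisfies (10). It is therefore the pair of kernels of the LTI control
$$u^*_t=\int_0^t(p_*+\breve Kg_*)(t-r)\,dY_r,$$
whose excess cost is $\mathcal E_*:=a\|q_*\|^2+b\|p_*\|^2$.

Next we construct the multiplier. The function
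$$\mu(z)=\tfrac12\big(\sqrt{\mathcal D(z)}-z-\sqrt{\mathcal D(0)}\big)$$
is bounded for $z\ge0$ and is $O(|\omega|)$ near zero. Thus $\mu/(i\omega+\kappa_0)\in L^2\cap L^\infty$. Define $\Gamma\in L^2(0,\infty)$ by
$$F\langle\Gamma,f\rangle=\frac1{2\pi}\int_{\mathbb R}\frac{\mu(\omega^2)}{i\omega+\kappa_0}\hat f(i\omega)\,d\omega,\qquad f\in L^2(0,\infty). \tag{11}$$
The Hankel operator $(\mathsf Hf)(t)=\int_0^\infty\Gamma(t+\tau)f(\tau)\,d\tau$ has a bounded symbol, so it is bounded on $L^2(0,\infty)$. Put $j=\delta\mathsf e-Fq_**\mathsf e$, so that $1-\hat j=\Psi_0/(s+\kappa)$. Both $\hat g_*$ and $\hat j$ are bounded.

**Lemma 2 (Stationarity).** $\Gamma-F\mathsf Hg_*=aq_*$ and $\Gamma-\mathsf Hj=-bp_*$.

*Proof.* By (11),
$$F\langle\Gamma,f-Fg_**f\rangle=\frac1{2\pi}\int\frac\mu{\Psi_0}\hat f\,d\omega,\qquad F\langle\Gamma,f-j*f\rangle=\frac1{2\pi}\int\frac\mu{\Psi_1}\hat f\,d\omega .$$
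On the axis, $\mu$ differs from $a|\Psi_0|^2$ and from $b|\Psi_1|^2$ by polynomials in $s$. By (9), the functions
$$\mu/\Psi_0-aF\overline{\hat q_*}\qquad\text{and}\qquad\mu/\Psi_1+bF\overline{\hat p_*}$$
are therefore boundary values of Smirnov functions. They are square integrable, so they lie in $\mathcal H^2$ and integrate to zero against $\hat f$. Parseval's identity completes the proof. ∎

The next lemma is the only place where (H1) or (H2) is used. It is proved in Appendix B.

**Lemma 3 (Embedding Estimate).** Suppose that $F\ne0$ and that (H1) or (H2) holds. There is a finite complex measure $\nu$ on the open right half-plane such that $F\Gamma(t)=\int e^{-st}d\nu(s)$ and
$$\int\frac{|\hat f(s)|^2}{\operatorname{Re}s+\kappa}\,d|\nu|(s)<\sqrt{ab}\,\|f\|^2\qquad\text{for all }f\in L^2(0,\infty)\setminus\{0\}. \tag{12}$$

We can now prove the main result.

**Theorem 1 (Solvability).** Suppose that Assumption 1 holds, together with (H1) or (H2). Then an LTI control is optimal among all admissible controls.

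(a) If $F\ne0$, the control $u^*$ is optimal.

(b) If $F=0$, the control $u_t=-(A+\kappa_*)x_t$ is optimal, where $\kappa_*=(a\kappa_0^2+b\kappa^2)^{1/2}$. Its excess cost is $\mathcal E_*:=\kappa_*-a\kappa_0-b\kappa$.

*Proof.* (a) Let $u$ be admissible, and put $\tilde q=q-q_*$ and $\tilde p=p-p_*$ on $\Delta_T$. Since $\mathcal C(q_*,p_*)=0$,
$$\mathcal C(q,p)=(\tilde q-F\tilde q\circ g_*)-(\tilde p-j\circ\tilde p)-F\,\tilde q\circ\mathsf e\circ\tilde p. \tag{13}$$
We pair this with $\Gamma$, for each outcome of $W^0$.

*Step 1: the linear terms.* By Fubini's theorem and Lemma 2,
$$\begin{aligned}\langle\Gamma,\tilde q-F\tilde q\circ g_*\rangle_T&=a\langle q_*,\tilde q\rangle_T+F\iint_{\Delta_T}\tilde q(t,r)\,\big[\mathsf H(g_*\mathbf 1_{(r,\infty)})\big](t-r)\,dr\,dt,\\ \langle\Gamma,\tilde p-j\circ\tilde p\rangle_T&=-b\langle p_*,\tilde p\rangle_T+\iint_{\Delta_T}\tilde p(t,r)\,\big[\mathsf H(j\mathbf 1_{(T-t,\infty)})\big](t-r)\,dr\,dt .\end{aligned}$$
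For every $f\in L^2(0,\infty)$ we have $\int_0^T\|f\mathbf 1_{(r,\infty)}\|^2dr=o(T)$. The two double integrals are therefore bounded by $o(\sqrt T)(\|\tilde q\|_T+\|\tilde p\|_T)$, where the factor $o(\sqrt T)$ is deterministic.

*Step 2: the quadratic term.* Extend $\tilde q$ and $\tilde p$ by zero outside $\Delta_T$. Let $\mathsf q_s(r')$ be the Laplace transform of $\tau\mapsto\tilde q(r'+\tau,r')$, and let $\mathsf p_s(r)$ be that of $\tau\mapsto\tilde p(r,r-\tau)$. By Lemma 3,
$$F\langle\Gamma,\tilde q\circ\mathsf e\circ\tilde p\rangle_T=\int d\nu(s)\iint_{r<r'}\mathsf q_s(r')\,e^{-(s+\kappa)(r'-r)}\,\mathsf p_s(r)\,dr\,dr' .$$
Young's inequality bounds the inner integral by $\|\mathsf q_s\|\|\mathsf p_s\|/(\operatorname{Re}s+\kappa)$. Apply the Cauchy–Schwarz inequality in $s$, and then (12) for each $r'$ and each $r$. This gives
$$2\,\big|F\langle\Gamma,\tilde q\circ\mathsf e\circ\tilde p\rangle_T\big|\le2\sqrt{ab}\,\|\tilde q\|_T\|\tilde p\|_T\le a\|\tilde q\|_T^2+b\|\tilde p\|_T^2 .$$

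*Step 3: conclusion.* Expanding the squares and using Steps 1 and 2,
$$a\|q\|_T^2+b\|p\|_T^2-2\langle\Gamma,\mathcal C(q,p)\rangle_T\ge a\|q_*\|_T^2+b\|p_*\|_T^2-o(\sqrt T)\big(\|\tilde q\|_T+\|\tilde p\|_T\big).$$
Take expectations. The term containing $\mathcal C$ vanishes by Proposition 1, so (4) yields
$$I_T\ge T\mathcal E_*-o(T)-o(\sqrt T)\sqrt{T+I_T}.$$
Hence $\liminf_TI_T/T\ge\mathcal E_*$, and Lemma 1 gives $\mathcal E(u)\ge\mathcal E_*$.

(b) Fix $r$, and put $y(\tau)=\mathbb Eg(r+\tau,r)$, so that $y(0)=1$. At the point $(r+\tau,r)$ we have $\mathbb Ep=y'+\kappa y$, and (5) gives $\mathbb Eq=y'+\kappa_0y$. For $\ell=T-r$,
$$\begin{aligned}\int_0^\ell\big[a(y'+\kappa_0y)^2+b(y'+\kappa y)^2\big]d\tau&\ge\int_0^\ell(y'^2+\kappa_*^2y^2)\,d\tau-a\kappa_0-b\kappa\\&\ge\kappa_*\tanh(\kappa_*\ell)-a\kappa_0-b\kappa .\end{aligned}$$
Integrate in $r$, and use Jensen's inequality, (4) and Lemma 1. This gives $\mathcal E(u)\ge\mathcal E_*$. The stated control has $g(t)=e^{-\kappa_*t}$, and attains the bound by (6). ∎

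### 3.3. Characterization of Optimal Control

**Theorem 2 (Feedback Representation and Optimal Cost).** Under the hypotheses of Theorem 1, let $F\ne0$.

(a) The optimal control is a feedback on the agent's own state,
$$u_t^*=k_0x_t+\int_0^tk_1(t-r)x_r\,dr,\qquad k_0+\hat k_1(s)=s-A-\frac{F\Psi(s)}{\Psi(s)-1}.$$

(b) With $\Lambda(y)=y-1-\log y$, the optimal cost is $aL+b\Pi+\mathcal E_*$, where
$$F^2\mathcal E_*=\frac1{2\pi}\int_{\mathbb R}z\Big[a\Lambda\Big(\frac Uz\Big)+b\Lambda\Big(\frac Vz\Big)\Big]d\omega-\frac{a(\kappa_0+F)^3+b(\kappa-F)^3}3. \tag{14}$$

(c) The control $u^*$ is the only optimal LTI control. If $F\ne\kappa-\kappa_0$, its transfer function is irrational, so no finite-dimensional LTI controller is optimal.

*Proof.* (a) The transfer functions from $dY$ to $x$ and to $u^*$ are $\hat g_*$ and $(s-A)\hat g_*-1$. Their ratio is the stated function. It is analytic at infinity, so for large $\operatorname{Re}s$ it is a constant plus the Laplace transform of a continuous function.

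(b) Fix $i\in\{0,1\}$, and write $\Psi_i=s+k+G$ with $G\in\mathcal H^2$, as in (9). Here $k=\kappa_0+F$ for $i=0$, and $k=\kappa-F$ for $i=1$. Consider
$$f=(k-s)G+s^2\log(\Psi_i/s)-ks+k^2/2 .$$
This is a Smirnov function, since $\log(\Psi_i/s)\in\mathcal H^2$. Expanding at infinity gives $f=k^3/(3s)+O(s^{-2})$. Hence $(s+1)f-k^3/3\in\mathcal H^2$. Multiplying by $1/(s+1)\in\mathcal H^2$ and integrating, we get $\frac1{2\pi}\int2\operatorname{Re}f\,d\omega=k^3/3$. On the axis,
$$2\operatorname{Re}f=z\Lambda(|\Psi_i|^2/z)-|G|^2 .$$
Since $G=F\hat q_*$ for $i=0$ and $G=-F\hat p_*$ for $i=1$, Parseval's identity gives (14).

(c) An LTI control of finite cost has $q,p\in L^2(0,\infty)$. Pair (13) with $\Gamma$ in $L^2(0,\infty)$. By Lemmas 2 and 3,
$$\mathcal E(u)-\mathcal E_*=a\|\tilde q\|^2+b\|\tilde p\|^2+2\int\frac{\hat{\tilde q}(s)\,\hat{\tilde p}(s)}{s+\kappa}\,d\nu(s).$$
By the strict inequality (12), this is positive unless $\tilde q=\tilde p=0$.

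If $\Psi$ is rational, then so is $\sqrt{\mathcal D(\omega^2)}$, and $\mathcal D$ has a double root. By (B.1) below, this forces $\lambda=a\kappa_0^2-b\kappa^2$ or $\lambda=a\kappa^2-b\kappa_0^2$. Then $\Phi=1$ or $\Phi=(z+\kappa^2)/(z+\kappa_0^2)$, and (7) gives $F=0$ or $F=\kappa-\kappa_0$. ∎

**Remark 2.** Equation (7) is Bode's sensitivity integral. The candidate was found by minimizing the integrand of (14) pointwise subject to $UV=(z+\kappa_0^2)(z+\kappa^2)$, with $\lambda$ as the multiplier for (7).

### 3.4. Sharpness

Let $\mathcal E_{\rm LTI}\ge\mathcal E_{\rm lin}\ge\mathcal E_{\rm all}$ be the infima of $\mathcal E$ over LTI, linear and all admissible controls. The numbers $\kappa_0$ and $\kappa$ do not depend on $a$.

**Theorem 3 (Outside the Interval).** Suppose that Assumption 1 holds, $\kappa_0>0$ and $F\notin[-\kappa_0,\kappa]$. Put $\varepsilon=a$ if $F>\kappa$, and $\varepsilon=b$ if $F<-\kappa_0$. There is a constant $C$, independent of $\varepsilon$, such that the following hold for all sufficiently small $\varepsilon$.

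(a) $\mathcal E_{\rm LTI}\ge1/C$, and $\dfrac1{C\log(1/\varepsilon)}\le\mathcal E_{\rm lin}\le\dfrac C{\log(1/\varepsilon)}$. The upper bound is achieved by periodic controls.

(b) If $F>\kappa$, then $\mathcal E_{\rm all}\ge\dfrac1{C\log(1/\varepsilon)}$.

(c) If $F<-\kappa_0$, then $\mathcal E_{\rm all}\le C\varepsilon^{1/6}$.

The proof is in Appendix C. Together, Theorems 1 and 3 give the following.

**Corollary 1 (Necessary and Sufficient Condition).** Suppose that Assumption 1 holds and $\kappa_0>0$. An LTI control is optimal for every $a\in(0,1)$ if and only if $-\kappa_0\le F\le\kappa$.

**Remark 3.** The gap can affect the total cost. For $A=H=Q=1$, $S=0$ and $F=-2$, we have $\kappa_0=1$ and $L=0$. The ratio of the best linear cost to the optimal cost then tends to infinity as $b\to0$.

## 4. Conclusion

When the agent observes only its own state, the two auxiliary problems of [1] are tied together by one bilinear identity. For the scalar constant-coefficient problem with average cost, this identity yields the exact optimum under (H1) or (H2). For $\kappa_0>0$, condition (H1) is exactly the condition for LTI optimality at every noise ratio.

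We have not determined the exact optimum when both (H1) and (H2) fail, and we do not claim that the exponent $1/6$ is sharp. Vector states, random coefficients and finite populations are not treated.

## Appendix A. Proof of Proposition 1

The idea is to shift $M$ and $\sqrt b\,W$ in opposite directions, which leaves $Y$ unchanged, and to differentiate the likelihood ratio. Fix $T$. For $h\in L^2(0,T)$, write $\mathsf h_t=\int_0^th_r\,dr$ and
$$\mathscr E_t(h)=\exp\Big(b^{-1/2}\int_0^th\,dW-\frac1{2b}\int_0^th^2dr\Big).$$

**Step 1: Gaussian smoothing.** Let $\xi_t=\Xi_t(Y)$ be square integrable, with $\Xi$ a nonanticipative Borel functional. For a path $\mathsf m$, put $\psi^\xi_t(\mathsf m)=\mathbb E\,\Xi_t(\mathsf m+\sqrt b\,W)$ if this converges absolutely, and $0$ otherwise. Since $M$ is $\mathcal F^0$-adapted, $\bar\xi_t=\psi_t^\xi(M)$. For almost every $t$ and almost every outcome of $W^0$, the Cameron–Martin formula gives, simultaneously for all $h$,
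$$\psi^\xi_t(M+\mathsf h)-\psi^\xi_t(M)=\mathbb E\big[\breve\xi_t\,(\mathscr E_t(h)-1)\,\big|\,\mathcal F^0_t\big]. \tag{A.1}$$

The state $x$ is such a functional of $Y$. Write $\psi=\psi^x$, and for real $\epsilon$ set
$$\vartheta^\epsilon_t=a^{-1/2}\big[\epsilon h_t-F\big(\psi_t(M+\epsilon\mathsf h)-\psi_t(M)\big)\big].$$
As $\epsilon\to0$, $(\mathscr E_t(\epsilon h)-1)/\epsilon\to b^{-1/2}\int_0^th\,dW$ in $L^2$, uniformly in $t$. By (A.1) and the conditional Cauchy–Schwarz inequality, $\vartheta^\epsilon\in L^2(dt\otimes d\mathbb P)$, and in that space
$$\frac{\vartheta^\epsilon_t}\epsilon\longrightarrow\vartheta_t:=a^{-1/2}\Big[h_t-F\int_0^tg(t,r)h_r\,dr\Big]. \tag{A.2}$$

**Step 2: the likelihood ratio.** We use the following form of Girsanov's theorem [19], obtained by stopping. Suppose $dX=\alpha_t(X)dt+\sqrt a\,dW^0$ and $X_0=0$, with $\alpha$ nonanticipative and $\int_0^T\alpha_t(X)^2dt<\infty$ a.s. Then the law of $X$ has a density with respect to the law of $\sqrt a\,W^0$. This density is the usual Girsanov exponential on $\{\int_0^T\alpha_t^2dt<\infty\}$, and zero elsewhere.

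The process $M$ has drift $\alpha(\mathsf m)=F\psi(\mathsf m)$. The process $M-\epsilon\mathsf h$ has drift $\alpha^\epsilon(\mathsf m)=F\psi(\mathsf m+\epsilon\mathsf h)-\epsilon h$. By Step 1, applied with $\epsilon$ and $-\epsilon$, both drifts are square integrable along both processes. The two laws are therefore equivalent. Since $\alpha^\epsilon(M)-\alpha(M)=-\sqrt a\,\vartheta^\epsilon$, and $M$ is independent of $W$,
$$Z^\epsilon=\mathscr E_T(\epsilon h)\exp\Big(-\int_0^T\vartheta^\epsilon dW^0-\frac12\int_0^T|\vartheta^\epsilon|^2dt\Big)$$
is the likelihood ratio of $(M-\epsilon\mathsf h,\;W+\epsilon b^{-1/2}\mathsf h)$ with respect to $(M,W)$, evaluated at $(M,W)$. Both pairs produce the same $Y$. Hence $\mathbb E[\xi(Z^\epsilon-1)]=0$ for every bounded functional $\xi$ of $Y$.

**Step 3: differentiation.** By (A.2), $(Z^\epsilon-1)/\epsilon$ converges in probability to
$$N=b^{-1/2}\int_0^Th\,dW-\int_0^T\vartheta\,dW^0\in L^2 .$$
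Since $\mathbb EZ^\epsilon=1$, the standard Hellinger bound gives
$$\mathbb E\big(\sqrt{Z^\epsilon}-1\big)^2=2\,\mathbb E\big(1-\sqrt{Z^\epsilon}\big)\le-\mathbb E\log Z^\epsilon=O(\epsilon^2).$$
Now write
$$\frac{Z^\epsilon-1}\epsilon=\frac{2(\sqrt{Z^\epsilon}-1)}\epsilon+\frac{(\sqrt{Z^\epsilon}-1)^2}\epsilon .$$
The first term is bounded in $L^2$, and the second tends to zero in $L^1$. So the convergence to $N$ holds in $L^1$. It follows that $\mathbb E[\xi N]=0$ for bounded functionals $\xi$ of $Y$, and by truncation for square-integrable ones.

Take $\xi=u_t-\bar Kx_t=\bar e_t+\breve e_t-\delta\breve x_t$. By the definitions of $q,p,g$ and Itô's isometry, $\mathbb E[\xi N]=0$ reads
$$\mathbb E\int_0^t(p-\delta g)(t,r)h_r\,dr=\mathbb E\int_0^t(q-Fq\circ g)(t,r)h_r\,dr .$$
Letting $h$ range over a countable dense set proves (5). ∎

## Appendix B. Proof of Lemma 3

Put
$$\lambda_0=\lambda-c\kappa_0^2,\quad\lambda_1=\lambda-c\kappa^2,\quad\eta=\frac{\lambda_0+\lambda_1}2,\quad d=\frac{\kappa^2-\kappa_0^2}2,\quad m=\frac{\kappa^2+\kappa_0^2}2+c\eta .$$
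Using $c^2+4ab=1$, one finds
$$\mathcal D(z)=(z+m)^2+4ab(\eta^2-d^2). \tag{B.1}$$
Also $\mathcal D(-\kappa_0^2)=\lambda_0^2$, $\mathcal D(-\kappa^2)=\lambda_1^2$ and $\lambda_0\lambda_1=\eta^2-c^2d^2$.

Let $-s_\pm^2$ be the roots of $\mathcal D$, with $\operatorname{Re}s_\pm\ge0$. Join $s_-$ to $s_+$ by a cut $\Sigma$, specified below. The function $\sqrt{\mathcal D(-s^2)}$ continues from the imaginary axis to the right half-plane minus $\Sigma$. It equals $-s^2+O(1)$ at infinity, so $\mu(-s^2)$ is bounded there. By (11),
$$F\Gamma(t)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{\mu(-s^2)}{s+\kappa_0}e^{-st}ds .$$
For $t>0$, Jordan's lemma lets us collapse the contour onto $\Sigma$. This gives $F\Gamma(t)=\int_\Sigma e^{-st}d\nu(s)$, with
$$d|\nu|(s)=\frac{|\mathcal D(-s^2)|^{1/2}}{2\pi|s+\kappa_0|}\,|ds|. \tag{B.2}$$

### B.1. Real roots

Suppose $|\eta|\le|d|$. By the definition of $\mathcal D$, the points $s_\pm$ lie between $\kappa_0$ and $\kappa$. Take $\Sigma$ to be the segment joining them. On $\Sigma$,
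$$0\le-\mathcal D(-s^2)\le4ab\,|s^2-\kappa_0^2|\,|s^2-\kappa^2| .$$
Therefore
$$\frac{d|\nu|(s)}{s+\kappa}\le\frac{\sqrt{ab}}\pi\Big(\frac{|s-\kappa_0||s-\kappa|}{(s+\kappa_0)(s+\kappa)}\Big)^{1/2}ds\le\frac{\sqrt{ab}}\pi\,ds .$$
Hilbert's inequality [20] states that $\int_0^\infty|\hat f(s)|^2ds\le\pi\|f\|^2$. This proves (12). The inequality is strict because $\Sigma$ is bounded and $\hat f$ cannot vanish on a half-line.

### B.2. Complex roots

Suppose $|\eta|>|d|$. Then $s_\pm=\rho e^{\pm i\theta}$ with $0<\theta<\pi/2$, and
$$\rho^2\cos2\theta=m,\qquad\rho^2\sin\theta\cos\theta=\sqrt{ab(\eta^2-d^2)} .$$
Take $\Sigma=\{\rho e^{i\varphi}:|\varphi|\le\theta\}$, and put $w(\varphi)=(\sin^2\theta-\sin^2\varphi)^{1/2}$. On the inner side of $\Sigma$ we have $\sqrt{\mathcal D(-s^2)}=2\rho s\,w(\varphi)$.

Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals with parameter $\sin^2\theta$. The substitution $\sin\varphi=\sin\theta\sin t$ and an integration by parts give
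$$\int_{-\theta}^\theta\frac{d\varphi}w=2\mathbf K,\qquad\int_{-\theta}^\theta\frac{w\,d\varphi}{\cos^2\varphi}=\int_{-\theta}^\theta\frac{\sin^2\varphi}w\,d\varphi=2(\mathbf K-\mathbf E). \tag{B.3}$$

On $\Sigma$ we have $|s+\kappa|^2\ge|s_++\kappa|^2\ge|s_+^2-\kappa^2|=|\lambda_1|$, and likewise $|s+\kappa_0|^2\ge|\lambda_0|$. Moreover, $\operatorname{Re}s+\kappa\ge|s+\kappa|\cos\varphi$. Hence
$$|s+\kappa_0|(\operatorname{Re}s+\kappa)\ge\cos\varphi\sqrt{\eta^2-d^2}=\cos\varphi\,\frac{\rho^2\sin\theta\cos\theta}{\sqrt{ab}} .$$
Combine this with (B.2), (B.3) and $|\hat f(s)|^2\le\|f\|^2/(2\rho\cos\varphi)$. The result is
$$\int_\Sigma\frac{|\hat f(s)|^2}{\operatorname{Re}s+\kappa}\,d|\nu|\le\Theta(\theta)\sqrt{ab}\,\|f\|^2,\qquad\Theta(\theta)=\frac{\mathbf K-\mathbf E}{\pi\sin\theta\cos\theta}.$$

The power series of $\mathbf K$ and $\mathbf E$ show that $\Theta$ and $\mathbf K-2\mathbf E$ both increase with $\theta$. At $\sin^2\theta=0.83$, we have $\mathbf K=2.33141$ and $\mathbf E=1.15779$ to five decimals [21], and $\pi\sin\theta\cos\theta>1.18$. At that point, therefore,
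$$\Theta<1\qquad\text{and}\qquad\mathbf K-2\mathbf E>0. \tag{B.4}$$
It remains to show that $\sin^2\theta\le0.83$.

*Under (H2).* Here $|c|\le3/5$. If $m\ge0$, then $\sin^2\theta\le1/2$. If $m<0$, then
$$|m|\le|c|(|\eta|-|d|)\le|c|\sqrt{\eta^2-d^2}.$$
So $|\cot2\theta|\le|c|/\sqrt{1-c^2}$. This gives $\cos2\theta\ge-3/5$, that is, $\sin^2\theta\le0.8$.

*Under (H1).* Differentiating $aU-bV=cz+\lambda$ gives
$$2\frac{d\log\Phi}{dz}=\frac1{z+\kappa^2}-\frac1{z+\kappa_0^2}-\frac1{\sqrt{\mathcal D}}\Big(\frac{\lambda_0}{z+\kappa_0^2}+\frac{\lambda_1}{z+\kappa^2}\Big).$$
Integrating (7) by parts, we obtain
$$F-\frac{\kappa-\kappa_0}2=\frac1{2\pi}\int_{\mathbb R}\frac z{\sqrt{\mathcal D}}\Big(\frac{\lambda_0}{z+\kappa_0^2}+\frac{\lambda_1}{z+\kappa^2}\Big)d\omega. \tag{B.5}$$
Since $\sqrt{\mathcal D(z)}=|z+s_+^2|$, the triangle inequality gives $|\lambda_0|\ge z+\kappa_0^2-\sqrt{\mathcal D}$. Thus
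$$\frac{z|\lambda_0|}{\sqrt{\mathcal D}\,(z+\kappa_0^2)}\ge\frac z{\sqrt{\mathcal D}}-1+\frac{\kappa_0^2}{z+\kappa_0^2},$$
and the same holds with $(\lambda_1,\kappa)$ in place of $(\lambda_0,\kappa_0)$. The numbers $\lambda_0$ and $\lambda_1$ have the same sign, so (B.5) yields
$$\Big|F-\frac{\kappa-\kappa_0}2\Big|\ge\frac{\kappa+\kappa_0}2+\frac1\pi\int_{\mathbb R}\Big(\frac z{\sqrt{\mathcal D}}-1\Big)d\omega .$$
Condition (H1) says that the left side is at most $(\kappa+\kappa_0)/2$. Hence the last integral is nonpositive. Collapsing its contour onto $\Sigma$ and using (B.3),
$$\frac1{2\pi}\int_{\mathbb R}\Big(\frac z{\sqrt{\mathcal D}}-1\Big)d\omega=-\frac\rho{2\pi}\int_{-\theta}^\theta\frac{\cos2\varphi}w\,d\varphi=\frac\rho\pi(\mathbf K-2\mathbf E).$$
So $\mathbf K\le2\mathbf E$, and (B.4) gives $\sin^2\theta<0.83$. ∎

## Appendix C. Proof of Theorem 3

Let $\gamma>0$ be the distance from $F$ to $[-\kappa_0,\kappa]$, and assume $\varepsilon\le1/2$. Constants $C$ may change from line to line but do not depend on $\varepsilon$.

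### C.1. Lower bound for LTI controls

An LTI control of finite cost satisfies (10) on the open right half-plane, so neither factor on the left of (10) vanishes there. One factor has the form $s-\gamma\pm F\hat f$, where $f=q$ if $F<-\kappa_0$ and $f=p$ if $F>\kappa$. By Rouché's theorem, $|F\hat f|\ge\gamma/2$ somewhere on the circle $|s-\gamma|=\gamma/2$. On that circle, $|\hat f|^2\le\|f\|^2/\gamma$. By (6),
$$\mathcal E(u)\ge(1-\varepsilon)\frac{\gamma^3}{4F^2}.$$

### C.2. Logarithmic lower bounds

Write $|y|_t$ for the $L^2(0,t)$ norm, and put $\iota=\mathbf 1_{[0,1]}$.

**Lemma 4 (Persistence of Growth).** There is $\epsilon_0>0$, depending only on $\gamma$, with the following property. Suppose $\ell\ge1$, $y(0)=0$ and $\dot y=\gamma y+\iota+\varpi$, where $|\varpi|_t\le\epsilon_0(1+|y|_t)$ for all $t\le\ell$. Then $|y|_\ell\ge\frac14e^{\gamma(\ell-1)/2}$.

*Proof.* On $[0,1]$, $y$ is uniformly within $O(\epsilon_0)$ of $(e^{\gamma t}-1)/\gamma\ge t$. For small $\epsilon_0$, this gives $|y|_1\ge\int_0^1y\ge1/4$. For $t\ge1$ and $\epsilon_0\le\gamma/10$,
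$$\tfrac12y(t)^2=\gamma|y|_t^2+\int_0^1y+\int_0^ty\varpi\ge(\gamma-5\epsilon_0)|y|_t^2\ge\tfrac\gamma2|y|_t^2 .$$
Thus $\frac d{dt}|y|_t^2\ge\gamma|y|_t^2$. ∎

Divide time into windows of length $\ell=1+\gamma^{-1}\log(1/\varepsilon)$. The conclusion of Lemma 4 then reads $\sqrt\varepsilon\,|y|_\ell\ge1/4$. Within each window, we measure time from its left endpoint.

**Linear controls when $F<-\kappa_0$.** Here $\gamma=\delta-\kappa$. Put $y(t)=\int_0^tg(t,r)\iota(r)\,dr$. Since $\mathcal C(q,p)=0$,
$$\dot y=-\kappa y+\iota+\int_0^tp(t,r)\iota(r)\,dr=\gamma y+\iota+\int_0^tq(t,r)(\iota-Fy)(r)\,dr .$$
The first expression gives $\kappa|y|_\ell\le1+\|p\|_\ell$. If $(1+|F|)\|q\|_\ell\le\epsilon_0$, then Lemma 4 applies to the second, and $\sqrt b\,\|p\|_\ell\ge\kappa/4-\sqrt b$. In either case, for small $b$, each window contributes at least $1/C$ to $a\|q\|_T^2+b\|p\|_T^2$. By (4) and Lemma 1, $\mathcal E(u)\ge1/(C\ell)$.

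**All controls when $F>\kappa$.** Put $v=u-\breve Kx$. This is a nonanticipative functional of $Y$, with $\breve v=\breve e$ and
$$d\bar x=(\gamma\bar x+\bar v)\,dt+\sqrt a\,dW^0 .$$
Let $\sigma_t^2=\mathbb E[\breve e_t^2|\mathcal F^0_t]$. Fix a window, and let a prime denote a functional of $W^0$ evaluated at the shifted path $W^0+\int\iota$. Almost sure identities persist under this shift.

Put $y=(\bar x'-\bar x)/\sqrt a$, which vanishes before the window. Then
$$\dot y=\gamma y+\iota+\varpi,\qquad\varpi=\frac{\bar v'-\bar v}{\sqrt a},\qquad M'-M=\int h,\qquad h=\sqrt a\,(\iota+Fy).$$
For each outcome of $W^0$, the function $h$ is fixed. Applying (A.1) to $v$ therefore gives
$$\sqrt a\,|\varpi_t|\le\sigma_t\big(e^{|h|_t^2/b}-1\big)^{1/2}.$$

Suppose that $|\bar x|_\ell<1/8$ and $|\bar x'|_\ell<1/8$. Then $|h|_\ell\le1+|F|$, and so $|\varpi|_t\le C_0|\sigma|_\ell(1+|y|_t)$, where $C_0$ depends only on $F$. Also $\sqrt a\,|y|_\ell<1/4$. By Lemma 4, we must have $|\sigma|_\ell>\epsilon_0/C_0$.

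Let $\mathsf r=\mathbb P(|\bar x|_\ell\ge1/8)$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\mathbb P(|\bar x'|_\ell\ge1/8)\le\sqrt{e\,\mathsf r}$. Hence
$$1\le\mathbb P\big(|\sigma|_\ell>\epsilon_0/C_0\big)+\mathsf r+\sqrt{e\,\mathsf r}.$$
By Markov's inequality, each window contributes at least $1/C$ to $\mathbb E\int(\breve e^2+\bar x^2)\,dt$. Since $\kappa_0>0$, (3) gives $\mathbb E\int_0^T\bar x^2dt\le C(I_T+aT)$. Lemma 1 now yields $\mathcal E(u)\ge1/(C\ell)-Ca$. This proves (b), and completes the lower bounds in (a).

### C.3. Upper bounds

Write $u=Kx+v$, where $K=\breve K$ if $F>\kappa$, and $K=\bar K$ if $F<-\kappa_0$. Under the gain $K$, one of the two parts $\bar x,\breve x$ grows at rate $\gamma$ and has noise variance $\varepsilon$. Mark this part with the superscript $\mathrm u$: it is the mean if $F>\kappa$, and the fluctuation if $F<-\kappa_0$. The other part, marked $\mathrm s$, decays at a positive rate $\kappa_{\rm s}\in\{\kappa,\kappa_0\}$. The two deviations $\bar e,\breve e$ equal $v^{\rm s}$ and $v^{\rm u}\pm\delta x^{\rm u}$, in some order.

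Choose a continuous function $\chi$ on $[0,1]$ with
$$\int_0^1e^{-\gamma r}\chi(r)\,dr=1,\qquad\int_0^1e^{\kappa_{\rm s}r}\chi(r)\,dr=0 .$$
Given an integer $P$ and a Borel function $f$ of at most linear growth, let $f_n=0$ if $P$ divides $n$, and $f_n=f$ otherwise. Set
$$v_t=\chi(t-n)\big(f_n(x_n)-x_n\big),\qquad n\le t<n+1 .$$
This defines an admissible control recursively. By the choice of $\chi$,
$$x^{\rm s}_{n+1}=e^{-\kappa_{\rm s}}x^{\rm s}_n+\sqrt{1-\varepsilon}\,\zeta^{\rm s}_n,\qquad x^{\rm u}_{n+1}=e^\gamma[f_n(x_n)]^{\rm u}+\sqrt\varepsilon\,\zeta^{\rm u}_n. \tag{C.1}$$
Here $\zeta_n^{\rm s}$ and $\zeta_n^{\rm u}$ are centered Gaussian variables with fixed positive variances, independent of each other and of $\mathcal F_n$. In particular, $x_n^{\rm s}$ is centered Gaussian with bounded variance. Moreover,
$$I_{n+1}-I_n\le C\big(\mathbb E|f_n(x_n)-x_n|^2+\mathbb E|x_n^{\rm u}|^2+\varepsilon\big). \tag{C.2}$$

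**A periodic linear control.** Take $f(x)=x$ and $P=\lceil\log(1/\varepsilon)/(4\gamma)\rceil$. By (C.1), $\mathbb E|x_n^{\rm u}|^2\le C\varepsilon e^{2\gamma P}\le C\sqrt\varepsilon$. Then (C.2) and Lemma 1 give $\mathcal E(u)\le C(1/P+\sqrt\varepsilon)$. This completes (a).

**A quantized control when $F<-\kappa_0$.** Put
$$\beta=b^{1/10},\qquad P=\lceil b^{-1/5}\rceil,\qquad R=\log(1/b),$$
and let $f$ round to the nearest point of $\beta\mathbb Z\cap[-R,R]$. Let $x^\dagger$ be the state of a second agent, with the same $W^0$ and an independent copy of $W$. By (C.1),
$$x_{n+1}-x^\dagger_{n+1}=e^\gamma\big(f_n(x_n)-f_n(x^\dagger_n)\big)+\sqrt b\,\big(\zeta_n^{\rm u}-\zeta_n^{{\rm u},\dagger}\big). \tag{C.3}$$
Let $\pi_n=\mathbb P\big(f_n(x_n)\ne f_n(x_n^\dagger)\big)$, which is zero when $P$ divides $n$.

If the two agents round to the same point at time $n$, their states at time $n+1$ are at distance $l=\sqrt b\,|\zeta_n^{\rm u}-\zeta_n^{{\rm u},\dagger}|$. Both states contain the same Gaussian term $\sqrt a\,\zeta_n^{\rm s}$, which is independent of their other terms. The density of this term, summed over any translate of $\beta\mathbb Z$, is at most $C/\beta$. Conditionally on the other terms, a rounding boundary thus separates the two states with probability at most $Cl/\beta$. Hence
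$$\pi_{n+1}\le\pi_n+C\sqrt b/\beta,\qquad\text{and so}\qquad\pi_n\le CP\sqrt b/\beta\le Cb^{1/5}.$$
The two agents are independent and identically distributed given $W^0$. By (C.3),
$$\mathbb E\breve x_{n+1}^2=\tfrac12\mathbb E|x_{n+1}-x^\dagger_{n+1}|^2\le CR^2b^{1/5}.$$

Finally, $|f(x)-x|\le\beta+(|x|-R)_+$, and $\bar x_n$ has Gaussian tails. So $\mathbb E|f_n(x_n)-x_n|^2\le C(\beta^2+R^2b^{1/5}+e^{-R^2/C})$ unless $P$ divides $n$, in which case it is at most $C$. By (C.2) and Lemma 1,
$$\mathcal E(u)\le C\big(P^{-1}+\beta^2+R^2b^{1/5}+e^{-R^2/C}\big)\le Cb^{1/6}.$$
This proves (c). ∎
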